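\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sep}{sep}

\title{\bf Which Trees Does Folded Concave Clustering Recover?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Folded concave clustering of $x_1,\dots,x_n\in\R^p$ looks for stationary points of
\[
\frac12\sum_{i=1}^n\|x_i-u_i\|^2+\sum_{i<j}\varphi(\|u_i-u_j\|),\qquad \varphi \text{ concave}.
\]
Chi and Steinerberger asked which partition tree its solution path recovers, and when that tree differs from the one given by a single step of the local linear approximation. We prove that the path computed bottom-up with warm starts is always nested. For generic data and a fine grid it is exactly the centroid linkage tree in three regimes: the truncated lasso with slope at least its range, the minimax concave penalty with $a\le2$ on the line, and steep penalties such as the narrow Gaussian. For steep penalties a single step gives single linkage, which retains every group whose distance from the other points exceeds its diameter. We show that the ratio of distance to diameter needed to guarantee this after iterating is, up to absolute constants,
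\[
\sqrt{\min\{\log n,\;p\log 2p\}}.
\]
Other notions of solution path behave differently. Top-down and continuous paths give the convex clustering tree with unit affinities, however concave $\varphi$ is. Global minimizers are nested for all data only when $\varphi$ is linear.
\end{abstract}

\section{Introduction}

A hierarchical clustering of $n$ points is a nested sequence of partitions. As in Chi and Steinerberger \cite{CS}, we call the sequence a partition tree and its sets folders.

Consider four points on a line,
\[
x_1=0,\qquad x_2=8,\qquad x_3=18,\qquad x_4=29.
\]
Single linkage repeatedly joins the two folders that contain the closest pair of points. Below the root it forms $\{1,2\}$ and $\{1,2,3\}$. Centroid linkage \cite{LW} joins the two folders with the closest means. It forms $\{1,2\}$ and then $\{3,4\}$, because the mean of the first folder has moved away from $x_3$. We will see that one penalized least squares criterion produces both trees. The first appears if its standard solver is stopped after one step, and the second if the solver is run to convergence.

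\subsection{Concave Hierarchical Clustering?}

Convex clustering \cite{Hock,CL} attaches a centroid $u_i$ to each point by minimizing
\begin{equation}\label{eq:convex}
\frac12\sum_{i=1}^n\|x_i-u_i\|^2+\sum_{i<j}w_{ij}\|u_i-u_j\|
\end{equation}
for given affinities $w_{ij}\ge0$. Points with equal centroids share a folder. The main theorem of \cite{CS} concerns affinities that encode a tree on well separated scales, and shows that the tree emerges as they are scaled up.

The penalty in \eqref{eq:convex} pulls distant folders toward each other. A common remedy \cite{PSL,MZ,MH} is to use a folded concave penalty $\varphi$ and the energy
\begin{equation}\label{eq:energy}
E_\varphi(u)=\frac12\sum_{i=1}^n\|x_i-u_i\|^2+\sum_{i<j}\varphi(\|u_i-u_j\|).
\end{equation}
The local linear approximation (LLA) \cite{ZL} lowers this energy by solving \eqref{eq:convex} repeatedly, with affinities recomputed from the current centroids. Chi and Steinerberger observed that convex clustering with Gaussian affinities is the first step of such an iteration. They ended their paper with two questions.
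\begin{enumerate}
\item[(i)] Which partition tree does a solution path of \eqref{eq:energy} recover?
\item[(ii)] When does it differ substantially from the one-step tree?
\end{enumerate}

The energy can have many stationary points, so a solution path needs a rule for choosing among them. A standard rule is to start at the data, strengthen the penalty gradually, and initialize each problem at the previous solution \cite{MZ,MHZ}. Ma, Huang and Zhang \cite{MHZ} call the resulting picture a fusiongram. They note that it looks like a dendrogram although no dissimilarity between folders was specified. Marchetti and Zhou \cite[Remark 2]{MZ} impose the absence of splits as a computational assumption.

\subsection{Contributions}

We show that the bottom-up LLA path never splits a folder, and we identify the dissimilarity behind it. In three regimes, including the narrow Gaussian kernel that motivated the questions, the path performs centroid linkage. We then answer (ii) in these regimes by finding how well separated a group must be to survive the iteration. The answer is sharp up to absolute constants for all $n$ and $p$. Finally, we treat three other ways to select a path: warm starts from the top, continuity, and global minimization.

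Earlier guarantees for \eqref{eq:energy} typically show that one planted partition is attained at some local minimizer \cite{MH,MHZ}. They do not describe the computed hierarchy. For \eqref{eq:convex} with unit affinities, Chiquet, Gutierrez and Rigaill \cite{CGR} characterized the folders and proved that they are nested; see also \cite{JVZ,DM}. Our Lemma~\ref{lem:cohesion} adapts their argument to LLA, and the word ``cohesive'' comes from Dunlap and Mourrat \cite{DM}. That one step gives single linkage is close in spirit to \cite{CS} and to the recovery of connected components in \cite{DMlocal}. Tan and Witten \cite{TW} found a different link to single linkage through the dual problem. Packing and potential arguments have been used to bound the depth of centroid linkage trees \cite{Bat}. We use arguments of that kind to control a different quantity, the distance from a folder's mean to its nearest member.

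\subsection{Outline}

Section~\ref{sec:setup} defines the path and the tree and states the two main theorems. Section~\ref{sec:lemma} presents the inequality behind the second of them. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:ext} treats other paths, and Section~\ref{sec:disc} discusses what remains open.

\section{Setup and Overview of Main Results}\label{sec:setup}

Norms are Euclidean and $n\ge2$. For $A\subset[n]=\{1,\dots,n\}$, we write $\bar x_A$ and $\diam A$ for the mean and diameter of $\{x_i:i\in A\}$. We put $\bar x=\bar x_{[n]}$ and $D=\diam[n]$. The partition of $[n]$ by equal values of $u_i$ is $\cP(u)$.

\subsection{Bottom-Up Path}

A \emph{penalty} is a concave, continuously differentiable $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and \emph{slope} $\gamma=\varphi'(0)\in(0,\infty)$. The tuning parameter is thus part of $\varphi$, and $\varphi'$ is nonnegative and nonincreasing. Examples are SCAD \cite{FL}, the minimax concave penalty (MCP) \cite{Zh} with $\varphi'(z)=(r-z)_+/a$, and the Gaussian penalty of \cite{CS} with $\varphi'(z)=\gamma e^{-z^2/\sigma}$. We also admit the truncated lasso $\varphi(z)=\gamma\min\{z,r\}$ of \cite{PSL}, with the convention $\varphi'(z)=\gamma\mathbf 1\{z\le r\}$.

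One LLA step sends $v$ to the minimizer $T_\varphi v$ of \eqref{eq:convex} with $w_{ij}=\varphi'(\|v_i-v_j\|)$. This minimizer $u$ is characterized by
\begin{equation}\label{eq:kkt}
x_i-u_i=\sum_{j\ne i}w_{ij}e_{ij},\qquad e_{ij}=-e_{ji},\quad \|e_{ij}\|\le1,
\end{equation}
where $e_{ij}=(u_i-u_j)/\|u_i-u_j\|$ whenever $u_i\ne u_j$. We call $u$ \emph{stationary} if $T_\varphi u=u$. For differentiable $\varphi$ these are the KKT points of \eqref{eq:energy}.

Every limit point of $T_\varphi^kv$ is stationary. Indeed, up to a constant, \eqref{eq:convex} is a strongly convex majorant of $E_\varphi$ that touches it at $v$, so
\[
E_\varphi(T_\varphi v)\le E_\varphi(v)-\tfrac12\|T_\varphi v-v\|^2 .
\]
Hence the iterates are bounded and their steps tend to zero. If $\varphi'$ is continuous, then so is $T_\varphi$, since the minimizer of \eqref{eq:convex} is continuous in $w$ \cite{CL}. For the truncated lasso, $T_\varphi$ takes finitely many values and the iteration stops.

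Given penalties $\varphi_1,\dots,\varphi_L$ with slopes $\gamma_1\le\dots\le\gamma_L$, a \emph{bottom-up path} is a sequence
\[
u^0=x,\qquad u^l=\text{a limit point of }\big(T_{\varphi_l}^ku^{l-1}\big)_{k\ge0}.
\]
The \emph{one-step path} is the sequence $T_{\varphi_l}x$.

\subsection{Centroid Tree}

Call the data \emph{generic} if the numbers $\|\bar x_A-\bar x_B\|$, over unordered pairs of disjoint nonempty sets $A,B$, are positive and distinct. This excludes only the zero sets of finitely many nonzero polynomials. Let $\cH$ be the set of these numbers. A grid $0=r_0<r_1<\dots<r_L$ is \emph{fine} if it avoids $\cH$, each $(r_{l-1},r_l)$ contains at most one element of $\cH$, and $r_L>\max\cH$.

For a partition $\cP$, draw an edge between two folders when their means are at distance at most $r$. Let $M_r\cP$ be obtained by merging each connected component. Applying $M_r$ to the singletons gives the single linkage partition at height $r$.

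To build the \emph{centroid tree}, start from the singletons and take the \emph{heights} $h\in\cH$ in increasing order. At each height, apply $M_h$ until nothing changes. We call each application that changes the partition a \emph{round}. Let $\cC(r)$ be the partition after all heights $h\le r$ have been processed. The folders of the tree are those of the partitions $\cC(r)$. We use two properties.
\begin{enumerate}
\item[(C1)] The means of the folders of $\cC(r)$ are more than $r$ apart.
\item[(C2)] The first round at a height has exactly one edge. In each later round at that height, the edges form a star centered at the folder just created.
\end{enumerate}
Property (C1) is the stopping rule. For (C2), note that on reaching $h$ all distances between means are at least $h$, with equality for at most one pair.

In words, we join the two folders with the closest means. If the new mean lands within that same distance of other means, an event known as an inversion, those folders are absorbed at once. Without inversions, and so always on the line, this is textbook centroid linkage.

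\subsection{Main Results}

Fix generic data and a fine grid. Choose $\delta>0$ such that $3\delta\le\min\cH$ and each of $r_1,\dots,r_L$ is at least $3\delta$ away from $\cH\cup\{0\}$. We call the penalties \emph{steep} if
\begin{equation}\label{eq:steep}
\varphi_l'(r_l-\delta)\ge nD\quad\text{and}\quad \varphi_l'(r_l+\delta)\le\delta/n\qquad(1\le l\le L).
\end{equation}

\begin{theorem}\label{thm:tree}
For all data and all penalties with nondecreasing slopes, the partitions along a bottom-up path are nested. If the data are generic and the grid is fine, then
\[
\cP(u^l)=\cC(r_l)\qquad(0\le l\le L)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $\varphi_l(z)=\gamma_l\min\{z,r_l\}$ with $\gamma_l\ge r_l$;
\item[(b)] $p=1$ and $\varphi_l'(z)=(r_l-z)_+/a$ with $0<a\le2$;
\item[(c)] the penalties are steep.
\end{enumerate}
In case (c), $\cP(T_{\varphi_l}x)$ is the single linkage partition at height $r_l$.
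\end{theorem}

Two trees differ substantially if one of them misses a group that is plainly visible in the data. For $F\subset[n]$ with $2\le|F|<n$, define
\[
\sep F=\frac{\min\{\|x_i-x_j\|:i\in F,\ j\notin F\}}{\diam F}.
\]
Every $F$ with $\sep F>1$ is a single linkage folder, at height $\diam F$. Let $s(n,p)$ be the supremum of $\sep F$ over all generic data sets of at most $n$ points in $\R^p$ and all $F$ that are \emph{not} folders of the centroid tree.

\begin{theorem}\label{thm:sep}
There is an absolute constant $c>0$ such that, for all $n\ge3$ and $p\ge1$,
\[
c\sqrt{\min\{\log n,\ p\log2p\}}\;\le\; s(n,p)\;\le\;2+\sqrt{\min\{2\log n,\ 8p\log(51p)\}}.
\]
\end{theorem}

\noindent\textbf{Remarks}
\begin{enumerate}
\item The Gaussian penalties with $\gamma_l=e^{r_l^2/\sigma}$ have $\varphi_l'(z)=e^{(r_l^2-z^2)/\sigma}$, so they are steep for all small $\sigma$. As with the separation of scales in \cite{CS}, how small depends on the data. It also depends on the grid. MCP is steep in every dimension for all small $a$. Cases (a) and (b) involve no data-dependent condition on the shape of the penalty.
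\item In a fixed dimension, a bounded separation protects a group from the iteration, whatever the number, sizes and shapes of the other groups. In high dimension, iterating can destroy a group of separation of order $\sqrt{\log n}$ that one step recovers.
\item The exclusion of ties matters. If all sides of a large regular polygon became edges in the same round, its vertices would be sent to its distant center.
\end{enumerate}

\section{A Geometric Lemma}\label{sec:lemma}

A mean can lie where there are no data. Through repeated merges it can cross an empty region and capture part of an isolated group. To limit this, we place a Gaussian of unit height at each mean. The next lemma says that a short merge cannot raise their sum anywhere.

\begin{lemma}\label{lem:geom}
Let $\{c_1,\dots,c_k\}\subset\R^p$ have diameter at most $2h$, and let $c$ lie in its convex hull. Then for every $y\in\R^p$,
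\[
\exp\Big(-\frac{\|c-y\|^2}{2h^2}\Big)\le\sum_{j=1}^k\exp\Big(-\frac{\|c_j-y\|^2}{2h^2}\Big).
\]
\end{lemma}

The inequality does not involve the coefficients of the convex combination, so it applies regardless of folder sizes. A mean can therefore reach $y$ only if the sum at $y$ was at least $1$ at all earlier stages. We can bound that sum by counting the data points, or by packing the means using (C1). This gives the following consequence, which is proved in the Appendix.

\begin{corollary}\label{cor:hole}
For generic data, if a round at height $h$ creates the set $A$, then
\[
\min_{i\in A}\|x_i-\bar x_A\|\le h\sqrt{\min\{2\log|A|,\ 8p\log(51p)\}}.
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Geometric Lemma}

\begin{proof}
Write $c=\sum_j\theta_jc_j$ with $\sum_j\theta_j=1$. Discarding terms, we may assume all $\theta_j>0$. Put $a_j=\|c_j-y\|^2/(2h^2)$ and $a_0=\|c-y\|^2/(2h^2)$. The variance identity and the inequality $1-\theta\le-\log\theta$ give
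\[
\sum_j\theta_ja_j=a_0+\frac1{4h^2}\sum_{j,l}\theta_j\theta_l\|c_j-c_l\|^2
\le a_0+\sum_j\theta_j(1-\theta_j)\le a_0-\sum_j\theta_j\log\theta_j .
\]
By Jensen's inequality,
\[
\sum_je^{-a_j}=\sum_j\theta_je^{-a_j-\log\theta_j}\ge\exp\Big(-\sum_j\theta_ja_j-\sum_j\theta_j\log\theta_j\Big)\ge e^{-a_0}.\qedhere
\]
\end{proof}

\subsection{First Main Theorem}

\textbf{Outline} Points with a common centroid feel the same outside forces. Whether they stay fused therefore depends only on their own data and on the slope. This gives nestedness and lets us treat each folder as one weighted point. In cases (a) and (c), one LLA step then carries out one round. In case (b), a round takes finitely many steps.

Call $C\subset[n]$ \emph{$\gamma$-cohesive} if
\[
\sum_{i\in C}\langle x_i-\bar x_C,v_i\rangle\le\gamma\sum_{i<j,\ i,j\in C}\|v_i-v_j\|\qquad\text{for all }v.
\]
Pairing with $v_i$ and summing shows that a sufficient condition is
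\begin{equation}\label{eq:flow}
x_i-\bar x_C=\sum_{j\in C\setminus\{i\}}f_{ij}\quad(i\in C),\qquad f_{ij}=-f_{ji},\quad\|f_{ij}\|\le\gamma .
\end{equation}

\begin{lemma}\label{lem:cohesion}
Let $\varphi$ have slope $\gamma$.
\begin{enumerate}
\item[(i)] Every folder of a stationary point is $\gamma$-cohesive.
\item[(ii)] If $C$ is $\gamma$-cohesive and $v$ is constant on $C$, then $T_\varphi v$ is constant on $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $C$ be a folder. In \eqref{eq:kkt}, $w_{ij}=\gamma$ for $i,j\in C$, and for $j\notin C$ the vector $w_{ij}e_{ij}$ is the same for all $i\in C$. So $x_i-\gamma\sum_{j\in C\setminus\{i\}}e_{ij}$ does not depend on $i\in C$. Its average is $\bar x_C$, which gives \eqref{eq:flow}.

(ii) Let $u=T_\varphi v$, and replace the $u_i$ with $i\in C$ by their average $\bar u_C$. For $j\notin C$, the affinity $w_{ij}$ does not depend on $i\in C$. By convexity, the terms of \eqref{eq:convex} between $C$ and $j$ do not increase in total. The terms inside $C$ decrease by
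\[
\frac12\sum_{i\in C}\|u_i-\bar u_C\|^2-\sum_{i\in C}\langle x_i-\bar x_C,u_i\rangle+\gamma\sum_{i<j,\ i,j\in C}\|u_i-u_j\|
\ \ge\ \frac12\sum_{i\in C}\|u_i-\bar u_C\|^2 .
\]
Since $u$ is the minimizer, the right side vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Every folder of $u^{l-1}$ is $\gamma_l$-cohesive. For $l=1$ its data points coincide, and for $l>1$ this follows from Lemma~\ref{lem:cohesion}(i) and $\gamma_{l-1}\le\gamma_l$. By Lemma~\ref{lem:cohesion}(ii), all iterates $T_{\varphi_l}^ku^{l-1}$ are constant on that folder, and so is $u^l$. This proves nestedness.

Now take generic data and a fine grid. We use induction on $l$ and write $r,\gamma,\varphi,T$ for $r_l,\gamma_l,\varphi_l,T_{\varphi_l}$. If $(r_{l-1},r)$ contains a height $h$, then $M_r=M_h$. Otherwise $M_r$ fixes $\cC(r_{l-1})$. In both cases, iterating $M_r$ leads from $\cC(r_{l-1})$ to $\cC(r)$.

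\medskip\noindent\emph{Case (a).}
Let $\cP$ be a partition in this iteration. Suppose that its folders are $\gamma$-cohesive and that $v$ places each of them at its mean. We show that the same holds for $M_r\cP$ and $Tv$. As it holds initially for the singletons and $x$, this proves (a).

By Lemma~\ref{lem:cohesion}(ii), we may minimize over one centroid per folder. A folder with no edge has zero affinity to all others and stays at its mean. By (C2), the other folders, if there are any, form a star with center $A_0$ and leaves $A_1,\dots,A_k$. With $m_j=|A_j|$, their centroids minimize
\[
\frac12\sum_{j=0}^km_j\|\bar x_{A_j}-y_j\|^2+\gamma\sum_{j=1}^km_0m_j\|y_j-y_0\| .
\]
Let $B=\bigcup_jA_j$. The choice $y_0=\dots=y_k=\bar x_B$ meets the optimality condition for $y_j$, $j\ge1$, provided that $\|\bar x_{A_j}-\bar x_B\|\le\gamma m_0$. The condition for $y_0$ then follows from $\sum_jm_j(\bar x_{A_j}-\bar x_B)=0$.

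If $k=1$, then $\|\bar x_{A_1}-\bar x_B\|\le r\le\gamma$. If $k\ge2$, then $A_0$ was just created, so $m_0\ge2$ and $\|\bar x_{A_j}-\bar x_B\|\le2r\le\gamma m_0$. Hence $Tv$ places $B$ at its mean. All affinities are at most $\gamma$ and none leaves $B$, so \eqref{eq:kkt} gives \eqref{eq:flow} for $B$.

\medskip\noindent\emph{Case (b).}
Suppose that $u^{l-1}$ places the folders of $\cC(r_{l-1})$ at their means. All iterates are constant on these folders. If no two means are within $r$, then $Tu^{l-1}=u^{l-1}$. Otherwise exactly one pair $A,B$ is within $r$, at some distance $h<r$. Let $I$ be the interval between their means. Because $p=1$, the other means are more than $r$ from $I$, as well as from each other.

While the centroids of $A$ and $B$ stay in $I$, these two folders interact only with each other, and the rest stay at their means. Put $m=|A|+|B|$, and let $z_k$ be the distance between the two centroids after $k$ steps. The next step preserves their weighted mean, and their signed distance minimizes
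\[
\frac{|A||B|}{2m}(h-z)^2+|A||B|\,\varphi'(z_k)|z|.
\]
Thus $z_{k+1}=(h-m\varphi'(z_k))_+\in[0,h]$, and both centroids stay in $I$. Since $m\ge a$,
\begin{equation}\label{eq:snap}
z_{k+1}\le\big(z_k-(r-h)\big)_+ .
\end{equation}
After finitely many steps $A\cup B$ is at its mean, and it remains there. This mean lies in $I$, so no further round occurs and the partition is $\cC(r)$.

\medskip\noindent\emph{Case (c).}
Say that $v$ \emph{represents} $\cP$ if on each $A\in\cP$ it takes a single value, within $\delta$ of $\bar x_A$. This is a closed condition, and it implies $\cP(v)=\cP$ because $\min\cH\ge3\delta$. We claim that $u=Tv$ then represents $M_r\cP$, for any partition $\cP$. Since $x$ represents the singletons, the claim gives both assertions in (c).

Call a pair $i,j$ strong if its folders in $\cP$ are equal or joined by an edge. Strong pairs have $\|v_i-v_j\|\le r-\delta$, so $w_{ij}\ge nD$ by \eqref{eq:steep}. All other pairs have $\|v_i-v_j\|\ge r+\delta$, so $w_{ij}\le\delta/n$.

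Suppose that a strong pair has $u_i\ne u_j$. Put $e=e_{ij}$ and $H=\{k:\langle u_k,e\rangle\ge\langle u_i,e\rangle\}$, so that $i\in H$ and $j\notin H$. By \eqref{eq:kkt}, the average of all $u_k$ is $\bar x$. Hence the average of $\langle u_k,e\rangle$ over $H$ is at least $\langle\bar x,e\rangle$. Summing \eqref{eq:kkt} over $H$ gives
\[
nD>\sum_{k\in H}\langle x_k-\bar x,e\rangle\ge\sum_{k\in H}\langle x_k-u_k,e\rangle=\sum_{k\in H,\ k'\notin H}w_{kk'}\langle e_{kk'},e\rangle\ge w_{ij},
\]
because every term of the last sum is nonnegative. This is a contradiction, so $u$ takes a single value $u_B$ on each $B\in M_r\cP$. No strong pair leaves $B$. Summing \eqref{eq:kkt} over $B$ gives $|B|\,\|\bar x_B-u_B\|\le|B|\,n\cdot\delta/n$, which proves the claim.
\end{proof}

\subsection{Second Main Theorem}

\textbf{Outline} The upper bound follows from Corollary~\ref{cor:hole}. For the lower bound we build a binary tree of depth $K$ in which each node is the midpoint of its children. Two coordinates keep the leaves at distance of order $\sqrt K$ from the root, by the orthogonal moves familiar from balancing games \cite{Sp}. The remaining coordinates ensure that only siblings merge. A random matrix achieves this for $K$ of order $p\log p$, by a count similar to the one in the coin weighing problem \cite{ER}.

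\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Upper bound.} Let $F$ not be a folder, put $\Delta=\diam F$, and let $\beta$ be the square root in the upper bound. Some round at a height at most $\Delta$ must join a part of $F$ to a part of its complement. Otherwise $F$ would be a union of folders of $\cC(\Delta)$ with means at most $\Delta$ apart, and hence a single folder by (C1).

In the first such round there are $A\subset F$ and $B\subset[n]\setminus F$ with $\|\bar x_A-\bar x_B\|\le\Delta$. The set $B$ is a singleton or was created at a height at most $\Delta$. By Corollary~\ref{cor:hole}, one of its points is within $\beta\Delta$ of $\bar x_B$. Every point of $F$ is within $\Delta$ of $\bar x_A$. Hence $\sep F\le2+\beta$.

\medskip\noindent\emph{Lower bound, step 1: a matrix.}
We claim that there is an absolute $\alpha>0$ with the following property. For all large $q$ and all $N\le\frac\alpha4q\log q$, some $q\times N$ matrix $V$ has columns of squared norm at most $1.1$ and satisfies
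\begin{equation}\label{eq:V}
\|V\xi\|^2\ge4.8\qquad\text{for all }\xi\in\{0,\pm1,\pm2\}^N\text{ with }\|\xi\|^2\ge5 .
\end{equation}
Take independent centered Gaussian entries of variance $1/q$. For $\xi\ne0$, the ratio $\|V\xi\|^2/\|\xi\|^2$ has the law of $\chi_q^2/q$. By the Chernoff bound, the lower tail at $\theta<1$ and the upper tail at $\theta>1$ each have probability at most $(\theta e^{1-\theta})^{q/2}$.

For an integer $m\ge5$ and $\theta=4.8/m$, the number $(\theta e^{1-\theta})^{1/2}$ is less than $1$, and it is $O(m^{-1/2})$. We can therefore fix $\alpha>0$ so that it is at most $m^{-\alpha}$ for all $m\ge5$. A vector with $\|\xi\|^2=m$ then violates \eqref{eq:V} with probability at most $m^{-\alpha q}$.

An integer vector with $\|\xi\|^2\le\sqrt q$ is a sum of at most $\sqrt q$ signed basis vectors, so there are at most $(2N+1)^{\sqrt q}$ of them. There are at most $5^N$ other vectors in \eqref{eq:V}. The probability that any requirement on $V$ fails is thus at most
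\[
N(1.1e^{-0.1})^{q/2}+(2N+1)^{\sqrt q}\,5^{-\alpha q}+5^Nq^{-\alpha q/2}.
\]
As $\log5<2$, this tends to zero uniformly over $N\le\frac\alpha4q\log q$, and the claim follows.

\medskip\noindent\emph{Step 2: the configuration.}
Let $n$ and $p$ exceed a large absolute constant, and set
\[
q=p-2,\qquad K=\Big\lfloor\min\Big\{\log_2(n-2),\ \tfrac\alpha8q\log q\Big\}\Big\rfloor,\qquad N=2K.
\]
Denote the standard basis of $\R^N$ by $b_{j,\pm}$, $1\le j\le K$. For a word $\omega\in\{\pm1\}^k$ with $0\le k\le K$, put $\omega_0=+1$ and
\[
\xi(\omega)=\sum_{j=1}^k\omega_j\,b_{j,\omega_{j-1}} .
\]
Define $\eta(\omega)\in\R^2$ by $\eta(\emptyset)=0$ and $\eta(\omega\pm)=\eta(\omega)\pm\nu_\omega/4$, where $\nu_\omega$ is a unit vector orthogonal to $\eta(\omega)$. Then $\|\eta(\omega)\|=\sqrt k/4$. Set
\[
y(\omega)=\big(V\xi(\omega),\eta(\omega)\big)\in\R^p .
\]
Each $y(\omega)$ with $k<K$ is the midpoint of its two children, and so it is the mean of the leaves below it. The squared distance between siblings is at most $4.4+0.25=4.65$.

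Now let $\omega,\omega'$ be two words that are not siblings, with neither a prefix of the other. Let $j$ be the first position where they differ. One of them, say $\omega$, is longer than $j$. The vector $\xi(\omega)-\xi(\omega')$ has entries in $\{0,\pm1,\pm2\}$. Its entry at $(j,\omega_{j-1})$ is $\pm2$, and its entry at $(j+1,\omega_j)$ is $\pm1$. By \eqref{eq:V}, $\|y(\omega)-y(\omega')\|^2\ge4.8$.

The data are the $2^K$ leaves together with a pair $F$, consisting of the origin and $(3,0,\dots,0)$. The last two coordinates show that $\sep F\ge\sqrt K/12$. Put $r=\sqrt{4.7}$, and perturb the data slightly to make them generic. We may assume that $\sep F\ge\sqrt K/13$ and that all the strict comparisons with $r$ persist for the means of the subtrees.

\medskip\noindent\emph{Step 3: the pair is lost.}
Suppose that $F$ is a folder. Its two points are more than $r$ apart, so they remain singletons through height $r$. By induction over the rounds up to that height, every other folder is the set of leaves below some word, and edges join only siblings. A partition of the leaves into two or more such sets contains a pair of siblings, whose means are within $r$. By (C1), the leaves therefore form a single folder of $\cC(r)$. Its mean is close to $y(\emptyset)=0$, and hence within $r$ of a point of $F$. This contradicts (C1), so $s(n,p)\ge\sqrt K/13$.

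If $n$ or $p$ is below the absolute constant, then $\min\{\log n,p\log2p\}$ is bounded. Generic perturbations of three collinear points at $0,1,1.9$, with $F$ the first two, give $s(n,p)\ge0.9$. Decreasing $c$ covers these cases.
\end{proof}

\section{Extensions of the Main Theorems}\label{sec:ext}

In this section all penalties are differentiable. We first show that the restriction $a\le2$ in Theorem~\ref{thm:tree}(b) concerns only small folders. For the common choice $a=3$, the size condition below just excludes singletons.

\begin{proposition}\label{prop:mcp}
Let $p=1$, let the data be generic and the grid fine, and let $\varphi_l'(z)=(r_l-z)_+/a$ with any $a>0$. Suppose that some $u^l$, $l\ge1$, on a bottom-up path is a local minimizer of $E_{\varphi_l}$ and that each of its folders has more than $a/2$ points. From then on the centroids equal the folder means, and every change of partition joins the two folders with the closest means.
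\end{proposition}

\begin{proof}
Suppose that two folders $A,B$ have centroids within $r_l$. Reduce their distance by $t$ while fixing their weighted mean. The energy is differentiable in $t$ at $0$, and its derivative vanishes by local minimality. For small $t>0$, the squared error and the penalty between $A$ and $B$ together have second derivative
\[
|A||B|\Big(\frac1{|A|+|B|}-\frac1a\Big)<0.
\]
All other terms are concave in $t$, since on the line the distances involved are locally affine. So the energy decreases, a contradiction. The centroids are therefore more than $r_l$ apart, and by \eqref{eq:kkt} they equal the folder means. The proof of case (b) now applies, because \eqref{eq:snap} needs only $|A|+|B|\ge a$.
\end{proof}

Next we change the selection rule. A \emph{top-down path} is defined like a bottom-up path, but with nonincreasing slopes and $u^0=(\bar x,\dots,\bar x)$. Let $\cU_\gamma$ be the partition given by \eqref{eq:convex} with all $w_{ij}=\gamma$. The next theorem places no bound on the concavity of the penalty.

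\begin{theorem}\label{thm:down}
The partition of any stationary point $u$ for a penalty of slope $\gamma$ refines $\cU_\gamma$. It equals $\cU_\gamma$ in each of the following cases:
\begin{enumerate}
\item[(a)] $u=u^l$, $l\ge1$, lies on a top-down path;
\item[(b)] $u$ is the output of a continuous map that assigns to each $x\in(\R^p)^n$ a stationary point for a fixed penalty;
\item[(c)] $u$ lies on a continuous curve $u(\gamma)$, $0<\gamma\le\gamma_0$, of stationary points for the penalties $\gamma\varphi$, where $\varphi'(0)=1$ and $u(\gamma_0)$ has a single folder.
\end{enumerate}
\end{theorem}

\begin{proof}
For the linear penalty $\gamma z$ the LLA map is constant. Lemma~\ref{lem:cohesion} then gives the characterization of \cite{CGR}: the folders of $\cU_\gamma$ are $\gamma$-cohesive, and every $\gamma$-cohesive set lies in one of them. In particular, $\cU_\gamma$ coarsens as $\gamma$ grows. Lemma~\ref{lem:cohesion}(i) now gives the refinement. It remains to show in each case that $u$ is constant on every $C\in\cU_\gamma$.

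In (a), the previous solution is constant on $C$ by induction, and Lemma~\ref{lem:cohesion}(ii) applies to every iterate.

For (b) and (c), let $\tau_x(C)$ be the least $\gamma\ge0$ for which $C$ is $\gamma$-cohesive with data $x$. Taking $f_{ij}=(x_i-x_j)/|C|$ in \eqref{eq:flow} gives $\tau_x(C)\le\diam C/|C|$. As a function of $x$ it is a seminorm, so it is continuous. It is unchanged when all points of $C$ are translated by the same vector.

Define a family of problems for $t\in[0,1]$. In (b), take $x^t=\bar x+t(x-\bar x)$ and $\gamma^t=\gamma$. In (c), we may assume $\gamma<\gamma_0$ and take $x^t=x$ and $\gamma^t=\gamma_0+t(\gamma-\gamma_0)$. Let $\varphi^t$ and $v^t$ be the corresponding penalties and stationary points. In both cases $v^t$ is continuous in $t$, $v^0$ is constant, $v^1=u$, and $\tau_{x^t}(C)<\gamma^t$ for $t<1$. Put
\[
y_i^t=x_i^t+\sum_{j=1}^nG^t(v_i^t-v_j^t),\qquad G^t(z)=\big(\gamma^t-(\varphi^t)'(\|z\|)\big)\frac z{\|z\|},\quad G^t(0)=0 .
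\]
Then $y^t$ is continuous in $t$. By \eqref{eq:kkt}, $v^t$ minimizes \eqref{eq:convex} for the data $y^t$ with all affinities equal to $\gamma^t$.

Suppose that $v^t$ is constant on $C$ for some $t<1$. Then so is $y^t-x^t$, and $\tau_{y^t}(C)=\tau_{x^t}(C)<\gamma^t$. The inequality $\tau_{y^t}(C)<\gamma^t$ persists at nearby times, so $C$ is fused at those times too. The set of $t\in[0,1)$ at which $C$ is fused is therefore open. It is also closed and contains $0$, so it is all of $[0,1)$. Letting $t\to1$ finishes the proof.
\end{proof}

These paths can lose far better separated groups than those in Theorem~\ref{thm:sep}. For $n\ge3$, put two points at $0$ and $1$ and the others at $n/2$. Then $\tau_x([n])\le\frac12=\tau_x(\{1,2\})$. So $\{1,2\}$ is never a folder of $\cU_\gamma$, although its separation is $n/2-1$.

The last selection rule is global minimization, and it need not give a tree at all.

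\begin{theorem}\label{thm:global}
Let $\varphi$ be a penalty of slope $1$. The partitions of the global minimizers of $E_{\gamma\varphi}$ are nested in $\gamma$ for all data if and only if $\varphi(z)=z$. For every other $\varphi$ there are data on the line, values $\gamma_1<\gamma_2$, and two points that are fused in every global minimizer at $\gamma_1$ and in none at $\gamma_2$.
\end{theorem}

\begin{proof}
The linear case is the nestedness of $\cU_\gamma$. Let $\varphi$ be nonlinear, and put $Q_\lambda(z)=z^2/2+\lambda\varphi(|z|)$. Since $\varphi(z)<z$ for some $z>0$, we can choose $\lambda_2$ so large that
\[
y:=\inf_{z>0}Q_{\lambda_2}(z)/z<\lambda_2 .
\]
The ratio tends to $\lambda_2$ at $0$ and to infinity at infinity. The infimum is thus attained at some $z_*>0$, and $y>0$. Fix $\eta\in(y,\lambda_2)$. The data consist of $n-2$ points at $0$ and the pair $y-\eta/n$, $y+\eta/n$. Write $\gamma=\lambda/n$.

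Equal data points are fused in any global minimizer. Indeed, suppose that $x_i=x_j$ and $u_i\ne u_j$. The two configurations with both centroids at $u_i$, or both at $u_j$, have average energy $E_{\gamma\varphi}(u)-\gamma\varphi(|u_i-u_j|)$, which is smaller.

So let the zeros have centroid $u_0$, and let the pair have centroids $u_0+s$ and $u_0+t$. Minimized over $u_0$, the squared error term equals
\[
\frac1{2n}\Big[(n-2)\big(y-\tfrac\eta n-s\big)^2+(n-2)\big(y+\tfrac\eta n-t\big)^2+\big(\tfrac{2\eta}n-(t-s)\big)^2\Big].
\]
Expanding and adding the penalty, we find that up to a constant $n$ times the energy is
\begin{equation}\label{eq:reduced}
(n-2)\big[g(s)+g(t)\big]+k(t-s),\qquad g(z)=Q_\lambda(z)-yz,\quad k(z)=Q_\lambda(z)-\eta z .
\end{equation}
At $\lambda=\lambda_2$ we have $g\ge0$ and $g(0)=g(z_*)=0$. So \eqref{eq:reduced} is nonnegative when $s=t$, whereas at $(0,z_*)$ it equals $(y-\eta)z_*<0$. The pair is split, for every $n\ge3$.

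The function $\lambda\mapsto\min g$ is concave, so it is differentiable at some $\lambda_1\in(\eta,\lambda_2)$. There all minimizers of $g$ have the same value of $\varphi(|z|)$, and hence of $(z-y)^2$. They lie in $[0,y]$, so there is only one, say $t_*$. Comparing a minimizer $(s,t)$ of \eqref{eq:reduced} at $\lambda_1$ with $(t_*,t_*)$ gives
\[
0\le(n-2)\big[g(s)+g(t)-2g(t_*)\big]\le-k(t-s)\le\eta^2/2 .
\]
Thus $s,t\to t_*$ as $n\to\infty$, uniformly over minimizers, and $k(t-s)\le0$. Since $\lambda_1>\eta$, we have $k(z)>0$ for all small $z\ne0$. Hence $s=t$ for large $n$.
\end{proof}

\section{Discussion}\label{sec:disc}

The tree recovered from a folded concave penalty depends on how the path is computed. For the narrow Gaussian penalty our results give the following picture.
\begin{center}
\begin{tabular}{lll}
Path & Tree & Separation that guarantees a folder\\\hline
One step & single linkage & anything above $1$\\
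Bottom-up & centroid linkage & order $\sqrt{\min\{\log n,\,p\log2p\}}$\\
Top-down & unit affinities & must exceed $n/2-1$\\
Global minimizers & need not be a tree & \\
\end{tabular}
\end{center}
Recomputing the affinities can be viewed as updating an estimate of the tree \cite{CS}. Theorem~\ref{thm:tree} shows what the update does: it replaces each folder by its mean and forgets its shape. Theorem~\ref{thm:sep} measures the worst-case cost of this. Theorem~\ref{thm:down} shows that a method returning stationary points can depart from the unit affinity tree only by depending discontinuously on the data.

Some cases remain open. For MCP and SCAD with their customary parameters in dimension $p\ge2$, and for Gaussian penalties of moderate width, we have shown that the bottom-up path is nested and refines the unit affinity path. We have not identified its tree, since two merging folders may attract a third on their way. Our path results also concern LLA, the algorithm for which the questions were posed. Whether the alternating direction methods of \cite{MH,MHZ} follow the same tree is a natural next question.

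\appendix
\section{Proof of Corollary~\ref{cor:hole}}

\begin{proof}
Rescale so that $h=1$. In every partition $\cP$ that occurs up to the creation of $A$, the set $A$ is a union of folders. Put
\[
Z(\cP)=\sum_{B\in\cP,\ B\subset A}e^{-d_B^2/2},\qquad d_B=\|\bar x_B-\bar x_A\| .
\]
By (C2), each of these rounds replaces a set of means of diameter at most $2$ by a point of its convex hull. By Lemma~\ref{lem:geom}, $Z$ never increases. Its final value is $1$, so $Z\ge1$ throughout. For the singletons this gives $\min_{i\in A}\|x_i-\bar x_A\|^2\le2\log|A|$.

For the second bound, take $\cP=\cC(1/2)$. Around each of its means place a cube of side $1/(2\sqrt p)$. These cubes have diameter $1/2$, so they are disjoint by (C1). On the cube around $\bar x_B$, the average of $\|z-\bar x_A\|^2$ is $d_B^2+1/48$. Jensen's inequality on each cube gives
\[
\sum_Be^{-d_B^2/4}\le e^{1/192}(4p)^{p/2}\int_{\R^p}e^{-\|z\|^2/4}\,dz=e^{1/192}(16\pi p)^{p/2}\le(51p)^{p/2}.
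\]
Let $t$ be the least $d_B$ over the folders $B\subset A$ of $\cP$. Then $1\le Z(\cP)\le e^{-t^2/4}(51p)^{p/2}$, so $t\le\sqrt{2p\log(51p)}$.

In the original scale, we have found $B\subset A$ with $\|\bar x_B-\bar x_A\|\le h\sqrt{2p\log(51p)}$. The set $B$ is a singleton or was created at a height at most $h/2$. Repeat the argument with $B$ until a singleton is reached. The distances add up to at most $2h\sqrt{2p\log(51p)}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bat} M. Bateni, L. Dhulipala, W. Fletcher, K. N. Gowda, D. E. Hershkowitz, R. Jayaram and J. {\L}acki. Parallel hierarchical agglomerative clustering in low dimensions. Preprint, 2025.
\bibitem{CL} E. C. Chi and K. Lange. Splitting methods for convex clustering. \emph{J. Comput. Graph. Statist.} 24, 2015.
\bibitem{CS} E. C. Chi and S. Steinerberger. Recovering trees with convex clustering. \emph{SIAM J. Math. Data Sci.} 1, 2019. arXiv:1806.11096.
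\bibitem{CGR} J. Chiquet, P. Gutierrez and G. Rigaill. Fast tree inference with weighted fusion penalties. \emph{J. Comput. Graph. Statist.} 26, 2017.
\bibitem{DMlocal} A. Dunlap and J.-C. Mourrat. Local versions of sum-of-norms clustering. \emph{SIAM J. Math. Data Sci.} 4, 2022.
\bibitem{DM} A. Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi. On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 8, 1963.
\bibitem{FL} J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 2001.
\bibitem{Hock} T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. \emph{Proc. ICML}, 2011.
\bibitem{JVZ} T. Jiang, S. Vavasis and C. W. Zhai. Recovery of a mixture of Gaussians by sum-of-norms clustering. \emph{J. Mach. Learn. Res.} 21, 2020.
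\bibitem{LW} G. N. Lance and W. T. Williams. A general theory of classificatory sorting strategies: 1. Hierarchical systems. \emph{Comput. J.} 9, 1967.
\bibitem{MH} S. Ma and J. Huang. A concave pairwise fusion approach to subgroup analysis. \emph{J. Amer. Statist. Assoc.} 112, 2017.
\bibitem{MHZ} S. Ma, J. Huang and Z. Zhang. Exploration of heterogeneous treatment effects via concave fusion. arXiv:1607.03717.
\bibitem{MZ} Y. Marchetti and Q. Zhou. Solution path clustering with adaptive concave penalty. \emph{Electron. J. Stat.} 8, 2014.
\bibitem{PSL} W. Pan, X. Shen and B. Liu. Cluster analysis: unsupervised learning via supervised learning with a non-convex penalty. \emph{J. Mach. Learn. Res.} 14, 2013.
\bibitem{Sp} J. Spencer. Balancing games. \emph{J. Combin. Theory Ser. B} 23, 1977.
\bibitem{TW} K. M. Tan and D. Witten. Statistical properties of convex clustering. \emph{Electron. J. Stat.} 9, 2015.
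\bibitem{Zh} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 2010.
\bibitem{ZL} H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} 36, 2008.
\end{thebibliography}

\end{document}
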